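\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\atp}{\operatorname{atp}}

\title{One Root, One Dimension: A Short Proof of the\\ Expressiveness Theorem for Local $k$-WL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local $k$-WL runs the $k$-dimensional Weisfeiler--Leman algorithm on the $r$-hop neighbourhood of each vertex. The main theorem of Roy, Das, Maity, Kumar and Dasgupta places it strictly above $k$-WL and no higher than $(k+1)$-WL. We give a short proof that starts from the refinement rule and uses no outside result. Each of the three assertions is proved by writing down one family of partial isomorphisms. The proof gives strictness for every $k$, where the original gives an example only for $k=1$. The comparison with $k$-WL needs $r$ to be large enough, as the original proof tacitly assumes. We find the sharp bound on $r$ in terms of the radii of the components.
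\end{abstract}

\section{Introduction}

The expressiveness of a Graph Neural Network (GNN) is usually measured against the Weisfeiler--Leman (WL) hierarchy. Message passing has the power of $1$-WL \citep{morris19,xu19}, which is too weak to detect triangles, and each further dimension is expensive. A common compromise is to run a low-dimensional test on many rooted subgraphs. For the one-dimensional test, the resulting models are bounded by $2$-WL \citep{frasca,rattan}. (We use the convention in which $1$-WL is colour refinement and $2$-WL is strictly stronger.)

Roy et al.\ \citep{roy} introduced \emph{Local $k$-WL}, which applies this idea in every dimension. Their Theorem~3 states that it is more expressive than $k$-WL and at most as expressive as $(k+1)$-WL. Their proof invokes the pebble game characterization of WL \citep{cfi,hella} and transfers strategies between games played in parallel. For strictness it offers triangle counting, which covers $k=1$.

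The closest other results are those of Yan et al.\ \citep{yan}, who bound higher-order subgraph GNNs and separate them from WL by counting cliques. Hierarchies for marked vertices in the whole graph are developed in \citep{zhou,rassmann}.

\subsection{Our Contributions}

We describe WL equivalence by a family of partial isomorphisms, which we call a \emph{certificate}. This is the familiar back-and-forth form of Hella's bijective game \citep{hella}, and we derive it directly from the refinement rule. Three constructions then prove the theorem.
\begin{enumerate}
\item \textbf{Lower bound:} take unions of maps from the certificates of the components.
\item \textbf{Strictness:} place two graphs inside a larger one, and restrict its automorphisms.
\item \textbf{Upper bound:} keep the maps that are compatible with a given pair of roots.
\end{enumerate}
Read with an arbitrary fixed $r$, the lower bound is false for $k\ge2$. The proof in \citep{roy} uses a bijection between two neighbourhoods as a bijection between the whole graphs, so it assumes that the neighbourhoods cover the graphs. Our statement includes that case and also allows disconnected graphs. The other two assertions hold for every $r$.

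\paragraph{Outline of the paper:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:wl} treats $k$-WL and certificates, and Section~\ref{sec:local} recalls Local $k$-WL. Section~\ref{sec:power} proves the theorem and then examines the radius. Section~\ref{sec:compare} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite, non-empty, simple and undirected, and may have vertex colours. We write $N_G(v)$ for the set of neighbours of $v$ and $d_G$ for distance, which is infinite between different components. A \emph{centre} of a connected graph is a vertex whose largest distance to another vertex is least, and that distance is the \emph{radius}.

For $r\in\{1,2,\dots,\infty\}$, the \emph{ball} $G_v^r$ is the subgraph induced on the vertices at finite distance at most $r$ from $v$. Each vertex of the ball receives its distance from $v$ as an additional colour.

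A \emph{partial isomorphism} from $G$ to $H$ is a colour-preserving isomorphism between induced subgraphs, or the empty map. We view it as a subset of $V(G)\times V(H)$. For tuples $\vec x,\vec z$ of length $k$, put $[\vec x,\vec z]=\{(x_1,z_1),\dots,(x_k,z_k)\}$. The \emph{atomic type} $\atp(\vec x)$ records the colours of the entries of $\vec x$ and which entries are equal or adjacent. Thus $\atp(\vec x)=\atp(\vec z)$ exactly when $[\vec x,\vec z]$ is a partial isomorphism.

\section{Weisfeiler--Leman Algorithm}\label{sec:wl}

Let $k\geq1$, and let $\vec x[j,y]$ be $\vec x$ with its $j$th entry changed to $y$. The $k$-WL algorithm colours $V(G)^k$ by $C_0(\vec x)=\atp(\vec x)$ and
\begin{equation}\label{eq:wl}
C_{t+1}(\vec x)=\Bigl(C_t(\vec x),\ \bigl\{\!\!\bigl\{\bigl(\atp(\vec x,y),C_t(\vec x[1,y]),\dots,C_t(\vec x[k,y])\bigr): y\in V(G)\bigr\}\!\!\bigr\}\Bigr).
\end{equation}
We write $G\simeq_k H$ if the two graphs have the same multiset of colours in every round. For $k\ge2$ the entry $\atp(\vec x,y)$ is redundant. For $k=1$ it separates neighbours from non-neighbours, so that $\simeq_1$ is equivalence under colour refinement.

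\begin{definition}
A \emph{$k$-certificate} for $(G,H)$ is a non-empty family $Z$ of partial isomorphisms, closed under subsets, in which every $p$ with $|p|\le k$ has an \emph{extender}: a bijection $f:V(G)\to V(H)$ such that $p\cup\{(y,f(y))\}\in Z$ for all $y\in V(G)$.
\end{definition}

A certificate remains one if we lower $k$ or erase an added colouring from both graphs. The next lemma is standard \citep{cfi,hella}. We prove it so that the paper depends on no citation.

\begin{lemma}\label{lem:cert}
$G\simeq_k H$ if and only if $(G,H)$ has a $k$-certificate.
\end{lemma}

\begin{proof}
Let $Z$ be a $k$-certificate. Then $[\vec x,\vec z]\in Z$ implies $C_t(\vec x)=C_t(\vec z)$, by induction on $t$: the atomic types agree, and an extender of $[\vec x,\vec z]$ matches the multisets in \eqref{eq:wl} term by term. Now fix an extender for each member of size at most $k$. Given $\vec x$, let $z_i$ be the image of $x_i$ under the extender of $\{(x_j,z_j):j<i\}$. The map $\vec x\mapsto\vec z$ is a bijection $V(G)^k\to V(H)^k$ with $[\vec x,\vec z]\in Z$. Hence $G\simeq_k H$.

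Conversely, let $G\simeq_k H$. Choose $t$ such that $C_t$ and $C_{t+1}$ induce the same partition of $V(G)^k\sqcup V(H)^k$. Call $\vec x\in V(G)^k$ and $\vec z\in V(H)^k$ \emph{alike} if $C_t(\vec x)=C_t(\vec z)$. Alike pairs exist. By \eqref{eq:wl}, each has a bijection $f$ such that, for all $y$ and $j$, the set $[\vec x,\vec z]\cup\{(y,f(y))\}$ is a partial isomorphism and $\vec x[j,y]$, $\vec z[j,f(y)]$ are alike. Let $Z$ consist of all subsets of all these partial isomorphisms. A member of size at most $k$ needs at most $k$ of the $k+1$ listed pairs. It therefore lies in $[\vec x',\vec z']$ for some alike pair, whose bijection is an extender for it.
\end{proof}

From now on we use Lemma~\ref{lem:cert} without mention.

\section{The Local $k$-WL Algorithm}\label{sec:local}

Algorithm~\ref{alg:local} is the procedure of \citep{roy}. As in that paper, its final message-passing GNN is identified with $1$-WL.

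\begin{algorithm}[ht]
\caption{Local $k$-WL with radius $r$}\label{alg:local}
\begin{algorithmic}[1]
\For{$v\in V(G)$}
\State Apply $k$-WL to $G_v^r$. The \emph{attribute} of $v$ is the outcome, that is, the $\simeq_k$-class of $G_v^r$.
\EndFor
\State Form $\widehat G$ by adding the attributes to the vertex colours of $G$.
\State Apply $1$-WL to $\widehat G$.
\end{algorithmic}
\end{algorithm}

We write $G\approx_k^r H$ if the algorithm does not distinguish $G$ from $H$, that is, if $\widehat G\simeq_1\widehat H$. In that case $G$ and $H$ have the same multiset of attributes.

It makes no difference if the attribute is instead the stable colour of $(v,\dots,v)$ in $G_v^r$ under \eqref{eq:wl}. One alike pair is enough to build the certificate in Lemma~\ref{lem:cert}, and any certificate for two balls pairs their roots, the only vertices of colour $0$.

\section{Theoretical Guarantee of Expressive Power}\label{sec:power}

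\subsection{Local $k$-WL}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $1\le r\le\infty$.
\begin{enumerate}
\item[(a)] Suppose every ball $G_v^r$ and $H_w^r$ is a whole component, as is always the case for large $r$. Then $G\approx_k^r H$ implies $G\simeq_k H$.
\item[(b)] There are uncoloured graphs $G,H$, independent of $r$, with $G\simeq_k H$ and $G\not\approx_k^r H$.
\item[(c)] For all graphs, $G\simeq_{k+1}H$ implies $G\approx_k^r H$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{(a) Lower bound.}
Erasing the distance colours shows that the attribute of a vertex determines the $\simeq_k$-class of its component. So the components in any one class cover equally many vertices in $G$ and in $H$. Equivalent graphs have the same order, so the components can be paired off as $(G_i,H_i)$, with $k$-certificates $Z_i$. Then
\[
Z=\Bigl\{\,\textstyle\bigcup_i p_i : p_i\in Z_i\text{ for each } i\Bigr\}
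\]
is a $k$-certificate for $(G,H)$, since the union of extenders of the $p_i$ is an extender of $\bigcup_i p_i$.

\medskip
\textit{(b) Strictness.}
Let $I=\{1,\dots,k+2\}$. Define a graph $X$ whose \emph{$i$th part}, for $i\in I$, consists of the pairs $(i,S)$ with $S\subseteq I\setminus\{i\}$. Join $(i,S)$ to $(j,T)$ when $i\ne j$ and
\[
j\in S\iff i\in T .
\]
Let $G$ be induced on the vertices with $|S|$ even. Let $H$ be induced on those with $|S|$ odd in the first part and even in the other parts. For $k=1$ these are two triangles and a hexagon.

The vertices $(i,\emptyset)$ form a $(k+2)$-clique in $G$. A $(k+2)$-clique in $H$ would have one vertex $(i,S_i)$ in each part. The $S_i$ would then be the neighbourhoods of a graph on $I$ with exactly one vertex of odd degree, which is impossible. If $v=(1,\emptyset)$ had the same attribute as some $w\in V(H)$, then $k+1$ successive extenders, starting from the empty map, would carry the rest of its clique to a clique of colour $1$ in $H_w^r$. Adding $w$ would give a $(k+2)$-clique in $H$. Hence $G\not\approx_k^r H$.

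For any graph $A$ on $I$, the map $\sigma_A(i,S)=(i,S\mathbin{\triangle}N_A(i))$ is an automorphism of $X$, because it changes both or neither of the conditions $j\in S$ and $i\in T$. Call $A$ \emph{good at $i$} if $|N_A(i)|$ has the parity prescribed for the $i$th part of $H$. If so, $\sigma_A$ maps the $i$th part of $G$ bijectively onto that of $H$. If not, it maps that part outside $H$. We claim that
\[
Z=\{\,p\subseteq V(G)\times V(H) : p\subseteq\sigma_A\text{ for some }A\,\}
\]
is a $k$-certificate. Only the extenders need checking.

Let $p\in Z$ with $|p|\le k$ and $p\subseteq\sigma_A$. Let $J\subseteq I$ index the parts that $p$ meets, so $A$ is good throughout $J$. If $A$ is good at $i$, put $A_i=A$. Otherwise $i\notin J$. Since $|J|\le k$, we can choose $j\in I\setminus(J\cup\{i\})$, and we obtain $A_i$ from $A$ by adding or deleting the edge $ij$. In both cases $A_i$ is good at $i$ and $p\subseteq\sigma_{A_i}$. Using $\sigma_{A_i}$ on the $i$th part of $G$, for each $i$, gives an extender of $p$. Thus $G\simeq_k H$.

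\medskip
\textit{(c) Upper bound.}
Let $Z$ be a $(k+1)$-certificate for $(G,H)$. Like every $2$-certificate, it preserves distances:
\begin{equation}\label{eq:dist}
\{(v,w),(x,z)\}\in Z\quad\Longrightarrow\quad d_G(v,x)=d_H(w,z).
\end{equation}
By symmetry it suffices to prove $d_H(w,z)\le d_G(v,x)$ when the latter is finite, and we use induction on it. If $x=v$, then $z=w$. Otherwise let $y$ be a neighbour of $x$ closer to $v$, and let $f$ be an extender of $\{(v,w),(x,z)\}$. Then $f(y)$ is adjacent to $z$, and $d_H(w,f(y))\le d_G(v,y)$ by induction. This proves \eqref{eq:dist}.

For $\{(v,w)\}\in Z$, put
\[
Z_{vw}=\{\,p\subseteq V(G_v^r)\times V(H_w^r) : p\cup\{(v,w)\}\in Z\,\}.
\]
By \eqref{eq:dist}, its members preserve the distance colours, and for $|p|\le k$ an extender of $p\cup\{(v,w)\}$ restricts to a bijection between the two balls. So $Z_{vw}$ is a $k$-certificate, and $v$ and $w$ have the same attribute. Every member of $Z$ therefore preserves attributes. Hence $Z$ is also a certificate for $(\widehat G,\widehat H)$, and $G\approx_k^r H$.
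\end{proof}

\subsection{Deciding $r$ based on the host graph}

The proof of the theorem is complete. We now show how far the hypothesis in (a) can be relaxed. For $k=1$ it can be dropped, because erasing attributes turns $\widehat G\simeq_1\widehat H$ into $G\simeq_1H$. For larger $k$ the threshold is the radius.

\begin{proposition}\label{prop:radius}
Let $k\ge2$ and $1\le r<\infty$. If every component of $G$ has radius at most $r$, then $G\approx_k^rH$ implies $G\simeq_kH$ for every graph $H$. This fails if components of radius $r+1$ are allowed.
\end{proposition}

\begin{proof}
Call $v,w$ \emph{paired} by a certificate if it contains $\{(v,w)\}$. An extender then pairs the neighbours of $v$ bijectively with those of $w$. By induction, paired vertices start equally many walks of each length.

Let $v,w$ be paired by a $1$-certificate for $(\widehat G,\widehat H)$. We show that their components are $k$-WL equivalent. Moving along paired neighbours, we may assume that $v$ is a centre of its component, so that $G_v^r$ is the whole component. Since $v$ and $w$ have the same attribute, they are also paired by a $k$-certificate for $(G_v^r,H_w^r)$. The number of walks of length $r+1$ from the root is therefore the same in $H$, in $G$, in $G_v^r$ and in $H_w^r$. So no such walk leaves $H_w^r$, and this ball is a whole component too. The two components are thus equivalent. An extender of the empty map now shows that each class of components covers equally many vertices in $G$ and $H$, and we finish as in Theorem~\ref{thm:main}(a).

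For the last assertion, let $G$ be two disjoint cycles of length $2r+2$, and let $H$ be one cycle of length $4r+4$. Every ball is a path on $2r+1$ vertices rooted at its middle. Both graphs are $2$-regular and have the same order, so $G\approx_k^rH$. Only $H$ is connected, so \eqref{eq:dist} rules out a $2$-certificate, and $G\not\simeq_kH$.
\end{proof}

\section{Theoretical Comparison with Earlier Proofs}\label{sec:compare}

\textbf{The two inclusions.} The idea of spending one dimension on the root is in \citep{roy}, and for $k=1$ already in \citep{frasca,rattan}. In \citep{roy} both inclusions rest on the game theorem and on a simulation involving two Spoilers and two Duplicators. The upper bound in \citep{yan} passes through invariant graph networks and their equivalence with WL. Here each inclusion is a single displayed family, with no play to follow. The argument also covers two points that the proof in \citep{roy} does not address. The global bijections respect the balls by \eqref{eq:dist}, and the final GNN is handled by the original certificate, unchanged.

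\textbf{Strictness.} The graphs in (b) are not new. They are the Cai--F\"urer--Immerman graphs \citep{cfi} over $K_{k+2}$, in the form used in \citep{furer,roberson}. Cliques are used to tell such graphs apart in \citep{yan}, and distance-two cliques in \citep{morris20}.

The usual proof of their equivalence, as in \citep{dawar} and \citep[Lemmas~4.3 and~4.4]{neuen}, starts from a strategy in the cops-and-robber game for treewidth. It converts this into a pebble game strategy, maintaining a robber's position and an isomorphism between twisted graphs that is updated along paths. Our change of a single edge is what that update becomes on a complete base graph. Since both graphs lie in $X$, all the required maps can be listed at once as restrictions of the $\sigma_A$. Treewidth, both games and the invariant that links them are then unnecessary. What remains is that a set of at most $k+1$ indices misses one of the $k+2$.

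\section{Conclusion}\label{sec:conclusion}

The position of Local $k$-WL between $k$-WL and $(k+1)$-WL follows from one elementary lemma and three explicit families of partial isomorphisms. The upper bound and the separating example hold for all $k$ and $r$. The lower bound holds once $r$ reaches the radius of every component, and for $k\ge2$ this threshold cannot be lowered. In particular, for fixed finite $r$ and $k\ge2$, Local $k$-WL and $k$-WL are incomparable on the class of all graphs.

\end{document}
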